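# Broadband energy conversion – Sharp limits for linear block-diagonal port-Hamiltonian systems with linear passive loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear block-diagonal port-Hamiltonian systems that are driven by a sinusoid of uncertain frequency and terminated by linear time-invariant passive networks. We show that a positive definite Hamiltonian of any dimension imposes a budget on conversion. The arcsine of the square root of the transducer efficiency, integrated over logarithmic frequency, is at most $\pi\sum_j\operatorname{artanh}k_j$, where the $k_j$ are the coupling coefficients of the Hamiltonian. Conversely, every continuous, compactly supported efficiency profile within this budget is uniformly approximated by lossless converters with the same coefficients. Optimizing over all converters with given coefficients and a scalar injection port, we obtain the exact worst-case transducer efficiency on any band. For the generalized thermal efficiency in the same class, we determine the bandwidth up to which it can approach one and its exact decay on wide bands.

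## 1. Introduction

Transformers, electromechanical transducers, and gas-piston devices pass energy between two ports through a shared store. In port-Hamiltonian (pH) terms, their interconnection, dissipation, and input matrices are block diagonal, and the two sides interact through the Hamiltonian. Van der Schaft and Jeltsema (2021, 2022) showed that this structure obstructs conversion much as the Second Law does for heat engines.

Pan et al. (2026) recently cast these questions as optimal control problems and proved two limits for block-diagonal systems. First, no energy is converted at steady state. Second, a generalized thermal efficiency obeys a Carnot bound if the injection side stores energy through one scalar coordinate with nonnegative co-energy. They note that their proof does not extend to multi-dimensional storage. They also leave open the case in which an uncertain environment prescribes the injection (their Remark 1).

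In network theory, uncertainty about frequency leads to gain-bandwidth limits. The bounds of Bode (1945) and Fano (1950), and their multiport versions (Nie and Hochwald, 2015), concern the matching of a prescribed load. That the coupling factor of a single transducer restricts its passband is also classical (Mason, 1948). In scattering theory, integrated phase shifts are bounded by the trace norm of the perturbation (Birman and Krein, 1962; Yafaev, 1992). We adapt this last idea below.

To our knowledge, these works do not determine which efficiency profiles a given Hamiltonian permits when everything on both sides of the coupling is free. The steady-state obstruction concerns frequency zero only. The Carnot bound does not apply to a quadratic Hamiltonian that couples the blocks; see Section 2.

This paper determines how far the steady-state obstruction extends to other frequencies. We consider linear systems with positive definite Hamiltonian, linear time-invariant passive terminations, and harmonic cycles. In terms of the coupling coefficients $k_1,\dots,k_r$ defined in Section 2, our contributions are the following.

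i) We prove a sum rule for the transducer efficiency that holds for all state and port dimensions and depends only on the $k_j$. For a scalar injection port, we derive one for the generalized thermal efficiency.

ii) For scalar ports, we show by construction that the first sum rule is, up to approximation, the only restriction that the $k_j$ place on the transducer efficiency. Over all converters with these coefficients and a scalar injection port, either efficiency can approach one throughout a band $[\underline\omega,\overline\omega]$ if and only if
$$\frac{\overline\omega}{\underline\omega}\le\prod_{j=1}^r\frac{1+k_j}{1-k_j}.\tag{1}$$

iii) In the same class, we show that the optimal worst-case thermal efficiency on wide bands is asymptotic to
$$\frac{\pi^2}{2\log(\overline\omega/\underline\omega)}\sum_{j=1}^r\log\frac1{1-k_j^2}.$$

We claim no priority for the case $r=1$ of (1). We recall a related limit theorem of Baerwald for lossless two-ports, which we could not consult.

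Section 2 states the problem, and Section 3 proves the sum rules. Section 4 constructs converters that approach them. Section 5 treats wide bands, Section 6 gives examples, and Section 7 concludes.

## 2. Problem statement

We consider the linear block-diagonal pH system
$$\dot x_\nu=(J_\nu-R_\nu)e_\nu+G_\nu u_\nu,\qquad y_\nu=G_\nu^\top e_\nu,\qquad \nu=1,2,\tag{2a}$$
$$\begin{bmatrix}e_1\\e_2\end{bmatrix}=Qx=\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}.\tag{2b}$$
All matrices are real and constant, with $J_\nu=-J_\nu^\top$, $R_\nu\succeq0$, and $Q\succ0$. The Hamiltonian is $H=\frac12x^\top Qx$, and $u_\nu,y_\nu\in\mathbb R^{m_\nu}$. Energy is injected at Port 1 and extracted at Port 2. We assume $G_1\ne0$ and $Q_{12}\neq0$.

The scalar storage condition of Pan et al. (2026, Assumption 4) fails for (2) near the origin. Indeed, it would make $\nabla_{x_1}H(0,x_2)=Q_{12}x_2$ a nonnegative multiple of one fixed vector for all small $x_2$.

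The *coupling coefficients* $1>k_1\ge\dots\ge k_r>0$ are the nonzero singular values of $Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}$. They are unchanged by linear coordinate changes within each block, and by new states that enter $H$ through a separate quadratic term. We set
$$\Lambda\doteq\sum_{j=1}^r\operatorname{artanh}k_j,\qquad\Lambda_0\doteq\frac12\sum_{j=1}^r\log\frac1{1-k_j^2}=\frac12\log\frac{\det Q_{11}\det Q_{22}}{\det Q}.$$

**Assumption 1 (Passive terminations).** Port 1 is connected to a source with exogenous input $w$, and Port 2 to a load, according to
$$\begin{bmatrix}\dot z_1\\u_1-w\end{bmatrix}=M_1\begin{bmatrix}z_1\\y_1\end{bmatrix},\qquad\begin{bmatrix}\dot z_2\\u_2\end{bmatrix}=M_2\begin{bmatrix}z_2\\y_2\end{bmatrix}.\tag{3}$$
The $M_\nu$ are constant real matrices with $M_\nu+M_\nu^\top\preceq0$. The states $z_\nu$ have any finite dimension. □

In transfer form, $u_1=w-Y_1(s)y_1$ and $u_2=-Y_2(s)y_2$. By the positive real lemma, (3) describes exactly the proper rational positive real $Y_\nu$ (Anderson and Vongpanitlerd, 1973). The choice $Y_1=0$ gives the environment-driven injection $u_1=w$ of Pan et al.

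For a square matrix $X$, we write $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2i)$. Singular values are denoted by $\sigma_j$ and the trace norm by $\|\cdot\|_1$. *Logarithmic measure* means $d\omega/\omega$.

Let $w(t)=\operatorname{Re}(\hat we^{i\omega t})$, with the real part taken entrywise. For all but finitely many $\omega>0$, the interconnection has a unique harmonic solution, which is a cycle of period $2\pi/\omega$. Hats denote its complex amplitudes. Finite sets of exceptional frequencies are ignored throughout.

Let $P_1$, $P_{1,+}$, and $P_2$ be the means over this cycle of $u_1^\top y_1$, $\max\{u_1^\top y_1,0\}$, and $-u_2^\top y_2$. Passivity gives $0\le P_2\le P_1\le P_{1,+}$. If $\operatorname{Re}Y_1(i\omega)\succ0$, completing the square shows that $P_1$ is at most the *available power*
$$P_{\rm a}\doteq\tfrac18\hat w^*(\operatorname{Re}Y_1(i\omega))^{-1}\hat w.$$
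We consider
$$\eta\doteq\frac{P_2}{P_1},\qquad\eta_+\doteq\frac{P_2}{P_{1,+}},\qquad\eta_{\rm a}\doteq\frac{P_2}{P_{\rm a}}.$$
The first two are the conversion efficiency and the generalized thermal efficiency of Pan et al. The third is the classical *transducer efficiency*. Since $\eta=1$ for lossless converters whenever $P_2>0$, we focus on $\eta_+$ and $\eta_{\rm a}$.

For $m_1=1$, these ratios do not depend on $\hat w$, and $\eta$ and $\eta_+$ do not depend on the source. For general $m_1$, let $\eta_{{\rm a},1}\ge\dots\ge\eta_{{\rm a},m_1}$ be the eigenvalues of the Hermitian form $P_2$ in $\hat w$ relative to $P_{\rm a}$.

Suppose that $\omega$ is only known to lie in a band of logarithmic width $\ell\doteq\log(\overline\omega/\underline\omega)>0$. For fixed $k_1,\dots,k_r$ and $\phi\in\{\eta_{\rm a},\eta_+\}$, the optimal worst-case efficiency is
$$\phi^\star(\ell)\doteq\sup\ \operatorname*{ess\,inf}_{\omega\in[\underline\omega,\overline\omega]}\phi(\omega).\tag{4}$$
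The supremum runs over all systems (2) with $m_1=1$ and these coupling coefficients, and over all terminations (3) for which $\phi$ is defined. By a rescaling of time, it depends on the band only through $\ell$.

**Remark 1 (Constraints).** State and input constraints can only exclude cycles, so the upper bounds below remain valid under them. The extraction requirement $P_2\ge p$ of Pan et al. reads $\eta_{\rm a}\ge p/P_{\rm a}$. Thus, a bound on $\eta_{\rm a}^\star$ limits the levels $p$ that can be guaranteed on a band. □

## 3. Intrinsic limits on broadband conversion

We regard all resistors as ports of a lossless system and switch the coupling on gradually. Transmission then arises only through the rotation of a unitary matrix, whose speed we integrate over frequency.

### 3.1 Sum rule for the transducer efficiency

The first lemma is a form of the metric property of principal angles (Qiu et al., 2005). We give a direct proof.

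**Lemma 1 (Transmission angles).** Let $S(t)$, $t\in[0,1]$, be a continuously differentiable path of unitary matrices, partitioned into $2\times2$ blocks with square diagonal blocks. If $S_{21}(0)=0$, then
$$\sum_j\arcsin\sigma_j(S_{21}(1))\le\frac12\int_0^1\|S^*\dot S\|_1\,dt.$$

*Proof.* Let $\Xi=S^*\dot S$, which is skew-Hermitian, and $X=S_{21}^*S_{21}$. For $\varepsilon>0$, define $f$ near $[0,1]$ by $f(0)=0$ and $f'(\lambda)=\frac12(\lambda-\lambda^2+\varepsilon)^{-1/2}$. Since $\dot S_{21}=S_{21}\Xi_{11}+S_{22}\Xi_{21}$,
$$\frac d{dt}\operatorname{tr}f(X)=2\operatorname{Re}\operatorname{tr}\big(f'(X)X\Xi_{11}\big)+\operatorname{Re}\operatorname{tr}(V\Xi_{21}),\qquad V\doteq2f'(X)S_{21}^*S_{22}.$$
The first term vanishes because $f'(X)X$ is Hermitian. Unitarity gives $VV^*=4f'(X)^2(X-X^2)\preceq I$, so the second term is at most $\|\Xi_{21}\|_1$. With $D=\operatorname{diag}(I,-I)$,
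$$2\|\Xi_{21}\|_1=\tfrac12\|\Xi-D\Xi D\|_1\le\|\Xi\|_1.$$
Integrate in $t$ and let $\varepsilon\to0$, so that $f(\lambda)\to\arcsin\sqrt\lambda$. □

**Lemma 2 (Scattering sum rule).** Let $Q$ be as in (2). Let $J=\operatorname{diag}(J_1,J_2)$ be real and skew-symmetric, let $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$ be real, and set
$$S(\omega)\doteq I-2\Gamma^\top\big(i\omega Q^{-1}+\Gamma\Gamma^\top-J\big)^{-1}\Gamma.$$
Then
$$\int_0^\infty\sum_j\arcsin\sigma_j(S_{21}(\omega))\,\frac{d\omega}\omega\le\pi\Lambda.$$

*Proof.* Replace each $\Gamma_\nu$ by $[\Gamma_\nu\ \ \varepsilon I]$. As $\varepsilon\to0$, a submatrix of the new $S_{21}$ converges to the original one. By Fatou's lemma, we may therefore assume $\Gamma\Gamma^\top\succ0$.

A coordinate change within the blocks leaves $S$ unchanged and gives $Q=I+K$, where $K$ has zero diagonal blocks and nonzero eigenvalues $\pm k_j$. For $t\in[0,1]$, put
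$$Q_t=I+tK,\qquad N=(i\omega Q_t^{-1}+\Gamma\Gamma^\top-J)^{-1},\qquad S=I-2\Gamma^\top N\Gamma.$$
At $t=0$, the matrix $S$ is block diagonal. The identity $N+N^*=2N^*\Gamma\Gamma^\top N$ yields $S^*S=I$ and $S^*\Gamma^\top N=-\Gamma^\top N^*$. Since $\partial_tN=i\omega NQ_t^{-1}KQ_t^{-1}N$, we obtain
$$S^*\partial_tS=2i\omega\,W^*KW,\qquad W\doteq Q_t^{-1}N\Gamma=(i\omega I-A_t)^{-1}\Gamma,$$
where $A_t=(J-\Gamma\Gamma^\top)Q_t$. Let $|K|=(K^2)^{1/2}$. Splitting $K$ into its positive and negative parts gives
$$\|S^*\partial_tS\|_1\le2\omega\operatorname{tr}(|K|WW^*).\tag{5}$$

Next, $A_tQ_t^{-1}+Q_t^{-1}A_t^\top=-2\Gamma\Gamma^\top$. Hence, $A_t$ is Hurwitz and the controllability Gramian of $(A_t,\Gamma)$ is $\frac12Q_t^{-1}$. By Plancherel's theorem, $\int_{\mathbb R}WW^*\,d\omega=\pi Q_t^{-1}$. The trace in (5) is even in $\omega$. By Lemma 1 and Tonelli's theorem, the integral in the statement is thus at most
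$$\frac\pi2\int_0^1\operatorname{tr}(|K|Q_t^{-1})\,dt=\frac\pi2\sum_j\int_0^1\Big(\frac{k_j}{1+tk_j}+\frac{k_j}{1-tk_j}\Big)dt=\pi\Lambda.\qquad\square$$

**Theorem 1 (Transducer sum rule).** Consider (2) under Assumption 1, with $\operatorname{Re}Y_1(i\omega)\succ0$ for almost all $\omega$. Then
$$\int_0^\infty\sum_{j=1}^{m_1}\arcsin\sqrt{\eta_{{\rm a},j}(\omega)}\,\frac{d\omega}\omega\le\pi\Lambda.\tag{6}$$

*Proof.* Add $z_\nu$ to block $\nu$ with energy $\frac12|z_\nu|^2$, which preserves the coupling coefficients. Write $\operatorname{Re}M_\nu=-F_\nu F_\nu^\top$ with $F_\nu$ real. On the enlarged block, $J_\nu-R_\nu$ is replaced by
$$\operatorname{diag}(J_\nu-R_\nu,0)+U_\nu M_\nu U_\nu^\top,\qquad U_\nu\doteq\begin{bmatrix}0&G_\nu\\I&0\end{bmatrix}.\tag{7}$$
Its symmetric part is $-\Gamma_\nu\Gamma_\nu^\top$, where
$$\Gamma_\nu=\left[\ \begin{bmatrix}R_\nu^{1/2}\\0\end{bmatrix}\quad U_\nu F_\nu\ \right].$$
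Let $S$ be the matrix of Lemma 2 for the enlarged system.

We now move the forcing into the resistors of the source. Partition
$$M_1=\begin{bmatrix}A_{\rm s}&B_{\rm s}\\C_{\rm s}&D_{\rm s}\end{bmatrix}$$
and put $L=[\,C_{\rm s}(i\omega I-A_{\rm s})^{-1}\ \ I\,]$. Then
$$L\big(M_1-\operatorname{diag}(i\omega I,0)\big)=[\,0\ \ {-Y_1(i\omega)}\,].$$
Multiplying by $L^*$ and taking Hermitian parts gives $LF_1F_1^\top L^*=\operatorname{Re}Y_1$. Therefore $a\doteq F_1^\top L^*(\operatorname{Re}Y_1)^{-1}\hat w$ satisfies
$$LF_1a=\hat w,\qquad|a|^2=8P_{\rm a}.$$

Remove $w$ from the source equation in (3), and add a harmonic term of amplitude $F_1a$ to its right-hand side. After elimination of $z_1$, the port relation is still $\hat u_1=\hat w-Y_1\hat y_1$. Hence, $\hat x$, $\hat z_2$, and $P_2$ are unchanged.

Block 1 is now forced by $\Gamma_1\tilde a$ with $\tilde a=(0,a)$. Consequently, $\Gamma_2^\top(\hat e_2,\hat z_2)=-\frac12S_{21}\tilde a$, and the power balance of the load gives
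$$P_2=\tfrac12|F_2^\top(\hat z_2,\hat y_2)|^2\le\tfrac18|S_{21}\tilde a|^2.$$
The min-max principle yields $\eta_{{\rm a},j}\le\sigma_j(S_{21})^2$, and Lemma 2 proves (6). □

### 3.2 Sum rule for the generalized thermal efficiency

Let $m_1=1$, and define $\delta\in[0,\pi/2]$ by $P_1=\frac12|\hat u_1\hat y_1|\sin\delta$. After a time shift,
$$u_1y_1=\tfrac12|\hat u_1\hat y_1|(\sin\delta+\cos2\omega t).$$
Averaging the positive part gives
$$P_{1,+}=\frac{|\hat u_1\hat y_1|}{2\pi}\,d(\delta),\qquad d(\delta)\doteq\Big(\frac\pi2+\delta\Big)\sin\delta+\cos\delta.\tag{8}$$
The function $d$ increases from $1$ to $\pi$. With the convention $\eta=0$ if $P_1=0$, we have
$$\eta_+=\eta\,h(\delta),\qquad h(\delta)\doteq\frac{\pi\sin\delta}{d(\delta)}=\frac{\pi}{\pi/2+\delta+\cot\delta}.\tag{9}$$
Here $h$ is an increasing bijection from $[0,\pi/2]$ onto $[0,1]$, and $h(\delta)\sim\pi\delta$ as $\delta\to0$.

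Although $\eta_+$ involves no source, we can bound it by connecting the converter to a source that copies its own input impedance.

**Theorem 2 (Thermal sum rule).** Consider (2) with $m_1=1$ under Assumption 1. Then
$$\int_0^\infty h^{-1}(\eta_+(\omega))\,\frac{d\omega}\omega\le\pi\Lambda.\tag{10}$$

*Proof.* Let $Z$ be the transfer function from $u_1$ to $y_1$ with the load attached. It is positive real, and it is nonzero since $sZ(s)\to G_1^\top Q_{11}G_1>0$ as $s\to\infty$. For $\varepsilon>0$, the source $Y_1=(Z+\varepsilon)^{-1}$ satisfies the hypotheses of Theorem 1. It gives
$$\eta_{\rm a}=\eta\,\frac{4\operatorname{Re}Z\,\operatorname{Re}Y_1}{|1+Y_1Z|^2}\longrightarrow\eta\,\frac{(\operatorname{Re}Z)^2}{|Z|^2}=\eta\sin^2\delta\qquad(\varepsilon\to0).$$
By Fatou's lemma, $\delta'\doteq\arcsin(\sqrt\eta\sin\delta)$ satisfies $\int_0^\infty\delta'\,d\omega/\omega\le\pi\Lambda$. Since $d(\delta')\le d(\delta)$ and $\eta\le1$,
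$$h(\delta')\ge\sqrt\eta\,h(\delta)\ge\eta_+.$$
This proves (10). □

**Remark 2 (Vector injection ports).** Theorem 2 allows storage of any dimension, but it needs $m_1=1$. Two identical lossless converters with resistive loads, driven by $\cos\omega t$ and $\sin\omega t$, draw constant total power. They have $\eta_+=1$ whenever $P_2>0$. □

## 4. Optimal conversion on a frequency band

We next show that the budget in (6) can be distributed freely over frequency. We use two classical facts.

The first is the phase-area formula of Bode (1945). If $\Psi$ is analytic on the closed right half-plane including infinity, and real on the positive real axis, then
$$\int_0^\infty\operatorname{Im}\Psi(i\omega)\,\frac{d\omega}\omega=\frac\pi2\big(\Psi(\infty)-\Psi(0)\big).\tag{11}$$

The second is the lemma of Kalman (1963), in coordinates where the storage matrix is the identity. Every nonzero, stable, strictly proper, scalar rational positive real function equals $b^\top(sI-A)^{-1}b$, where $A$ is Hurwitz and $A+A^\top=-2gg^\top$ for a real vector $g$.

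Call a proper real rational function $\Psi$ *admissible* if it has no poles in $\operatorname{Re}s\ge0$, satisfies $\Psi(0)=0<\Psi(\infty)$, and has $0\le\operatorname{Im}\Psi(i\omega)\le2$ for $\omega>0$.

**Lemma 3 (Realization of a phase profile).** Let $\Psi$ be admissible and $\varepsilon\in(0,1)$. There are a real Hurwitz matrix $A$ and real vectors $b,g$ with
$$A+A^\top=-2gg^\top,\qquad1+|b|^2=e^{\Psi(\infty)},$$
such that $\Phi(s)\doteq1+s\,b^\top(sI-A)^{-1}b$ has an analytic logarithm on $\operatorname{Re}s\ge0$ with $|\log\Phi-\Psi|\le\varepsilon$. Moreover, $\operatorname{Im}\log\Phi(i\omega)\ge0$ for $\omega>0$.

*Proof.* Put $c=\Psi(\infty)$, $\alpha_n=(e^{c/n}-1)/c$, and $\Phi=(1+\alpha_n\Psi)^n$. Then $\Phi(0)=1$ and $\Phi(\infty)=e^c$. Since $\Psi$ is bounded on the half-plane and $n\alpha_n\to1$, the function $n\operatorname{Log}(1+\alpha_n\Psi)$ converges to $\Psi$ uniformly there.

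For large $n$, its imaginary part at $s=i\omega$, $\omega>0$, lies in $[0,3]$. Hence, $\operatorname{Im}\Phi(i\omega)\ge0$, and $(\Phi-1)/s$ is stable, strictly proper, and positive real. Kalman's lemma provides $A$, $b$, and $g$. Letting $s\to\infty$ gives $1+|b|^2=e^c$. □

The following construction uses a mirror-symmetric converter, analyzed through its even and odd modes as in classical filter design.

**Theorem 3 (Attainable efficiency profiles).** Fix $k_1,\dots,k_r\in(0,1)$. Let $\theta:(0,\infty)\to[0,\pi/2]$ be continuous with compact support and
$$\int_0^\infty\theta(\omega)\,\frac{d\omega}\omega\le\pi\Lambda.$$
For every $\varepsilon>0$, there is a system (2) with these coupling coefficients, $R_1=R_2=0$, and $m_1=m_2=1$, whose interconnection with $Y_1=Y_2=1$ is asymptotically stable and satisfies
$$|\eta_{\rm a}(\omega)-\sin^2\theta(\omega)|\le\varepsilon\qquad\text{for all }\omega>0.$$

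*Proof.* Let $\varepsilon\le1/2$. By adding a low, wide bump away from the support of $\theta$, we may assume that its integral equals $\pi\Lambda$.

We first approximate $\theta$ by the imaginary part of an admissible function. The quantity $\sqrt{(1+\omega^2)\theta/\omega}$ is a continuous function of $\zeta=1/(1+\omega^2)\in[0,1]$. Approximate it uniformly by a real polynomial $q(\zeta)$. Then $\omega\zeta q(\zeta)^2$ approximates $\theta$ both uniformly and in $L^1(d\omega/\omega)$. After scaling $q$ by a factor close to one, this function has integral $\pi\Lambda$ and is within $\varepsilon/2$ of $\theta$.

With $\zeta=1/(1-s^2)$, partial fractions give $\zeta q(\zeta)^2=\frac12(\psi(s)+\psi(-s))$, where $\psi$ is strictly proper and has its only pole at $-1$. Put $\Psi=s\psi$. Then $\operatorname{Im}\Psi(i\omega)=\omega\zeta q(\zeta)^2$, and (11) gives $\Psi(\infty)=2\Lambda$. Thus, $\Psi$ is admissible.

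Apply Lemma 3 to each $(\operatorname{artanh}k_j/\Lambda)\Psi$ with accuracy $\varepsilon/(2r)$. This yields $A_j,b_j,g_j,\Phi_j$ with
$$1+|b_j|^2=\frac{1+k_j}{1-k_j},\qquad\Big|\sum_j\operatorname{Im}\log\Phi_j(i\omega)-\theta(\omega)\Big|\le\varepsilon.\tag{12}$$

Stack the $g_j$ into one vector $g\in\mathbb R^n$. Let $A$ be block lower triangular, with diagonal blocks $A_j$ and with $(j,l)$ block $-2g_jg_l^\top$ for $j>l$. Then $A+A^\top=-2gg^\top$. Define the converter by
$$J_1=J_2=A+gg^\top,\qquad G_1=G_2=g,\qquad Q=\frac12\begin{bmatrix}Q_++Q_-&Q_+-Q_-\\Q_+-Q_-&Q_++Q_-\end{bmatrix},$$
where $Q_+=I$ and $Q_-^{-1}=I+\operatorname{diag}(b_1b_1^\top,\dots,b_rb_r^\top)$. The eigenvalues of $Q_-$ other than one are $(1-k_j)/(1+k_j)$. Hence, $Q\succ0$ has the coupling coefficients $k_j$.

With $u_1=w-y_1$ and $u_2=-y_2$, the variables $x_\pm=x_1\pm x_2$ satisfy
$$\dot x_\pm=AQ_\pm x_\pm+gw,\qquad y_1\pm y_2=g^\top Q_\pm x_\pm.$$
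Let $\Delta_\pm(s)=\det(sQ_\pm^{-1}-A)$. Block triangularity and the matrix determinant lemma give $\Delta_-/\Delta_+=\prod_j\Phi_j$. Neither determinant vanishes on $\operatorname{Re}s\ge0$, which proves stability. The determinant lemma also gives
$$\rho_\pm(s)\doteq1-2g^\top(sQ_\pm^{-1}-A)^{-1}g=\frac{\det(sQ_\pm^{-1}+A^\top)}{\Delta_\pm(s)}=(-1)^n\frac{\Delta_\pm(-s)}{\Delta_\pm(s)}.$$
Since $\hat y_2=\frac14(\rho_--\rho_+)\hat w$, we conclude that
$$\eta_{\rm a}(\omega)=\tfrac14|\rho_-(i\omega)-\rho_+(i\omega)|^2=\sin^2\Big(\sum_j\operatorname{Im}\log\Phi_j(i\omega)\Big).$$
The claim follows from (12), because $\sin^2$ is $1$-Lipschitz. □

Combining the sum rules with this construction solves (4) for $\eta_{\rm a}$.

**Corollary 1 (Optimal worst-case efficiencies).** Let $\theta^\star\doteq\min\{\pi/2,\ \pi\Lambda/\ell\}$. The optimal values of (4) satisfy
$$\eta_{\rm a}^\star(\ell)=\sin^2\theta^\star,\qquad\sin^2\theta^\star\le\eta_+^\star(\ell)\le h(\theta^\star).$$
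Each equals one if and only if (1) holds. For every choice of the $k_j$, the constant $\pi\Lambda$ in (6) and in (10) is the best possible.

*Proof.* The upper bounds follow by restricting (6) and (10) to the band. For $0<\theta'<\theta^\star$, apply Theorem 3 to a profile that equals $\theta'$ on the band and falls to zero sufficiently fast outside it. This gives $\eta_{\rm a}^\star\ge\sin^2\theta^\star$.

For $Y_1=1$, we have $u_1y_1=(w-y_1)y_1\le w^2/4$ at every instant. Hence, $P_{1,+}\le P_{\rm a}$, and these designs have $\eta_+\ge\eta_{\rm a}$. Finally, $\theta^\star=\pi/2$ means $\ell\le2\Lambda$, which is (1). At $\ell=2\Lambda$, both integrals approach $\pi\Lambda$. □

**Remark 3 (Relation to the Carnot bound).** As with the Carnot bound, these limits are set by the Hamiltonian and cannot be improved through $J_\nu$, $R_\nu$, or $G_\nu$. Multi-dimensional storage enters additively: each coefficient contributes $2\operatorname{artanh}k_j$ to the logarithmic bandwidth of near-perfect conversion. For $r=1$, condition (1) reads $k_1\ge(\overline\omega-\underline\omega)/(\overline\omega+\underline\omega)$. □

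## 5. Asymptotic optimal thermal efficiency

For large $\ell$, the bounds on $\eta_+^\star$ in Corollary 1 are of orders $\ell^{-2}$ and $\ell^{-1}$. We show that the second order is correct, with $\Lambda_0$ in place of $\Lambda$.

### 5.1 Asymptotic lower bound

We assign one sub-band to each coupling coefficient. A chain of gyrators routes each frequency to the corresponding store.

**Theorem 4 (Wide-band lower bound).** For fixed $k_1,\dots,k_r$, the optimal value of (4) satisfies $\liminf_{\ell\to\infty}\ell\,\eta_+^\star(\ell)\ge\pi^2\Lambda_0$.

*Proof.* Put $c_j=-\log(1-k_j^2)$. Choose $\overline\omega=\omega_0>\dots>\omega_r=\underline\omega$ with $\log(\omega_{j-1}/\omega_j)=\ell c_j/(2\Lambda_0)$. For large $\ell$, we have $\omega_j\le\omega_{j-1}/\ell$. Let $\Omega_j=[\omega_j/\ell,\ \ell\omega_{j-1}]$ and
$$\Psi_j(s)=\frac{c_j}n\sum_{l=1}^n\frac s{s+\beta_{j,l}},$$
where the $\beta_{j,l}$ are logarithmically equally spaced in $[\omega_j/\ell^2,\ \ell^2\omega_{j-1}]$.

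On the imaginary axis, $0\le\operatorname{Re}\Psi_j\le c_j$. The imaginary part is a multiple of a Riemann sum for the kernel $\omega\beta/(\omega^2+\beta^2)$. The integral of this kernel against $d\beta/\beta$ is $\pi/2$ over $(0,\infty)$ and $\pi/2-o(1)$ over $[\omega/\ell,\ell\omega]$. For $n$ sufficiently large depending on $\ell$, it follows that $\operatorname{Im}\Psi_j(i\omega)=O(1/\ell)$ for all $\omega$, and that it is at least $(1-o(1))\pi\Lambda_0/\ell$ on $\Omega_j$.

Lemma 3 with accuracy $\ell^{-2}$ yields $A_j,b_j,g_j,\Phi_j$ with $(1-k_j^2)|b_j|^2=k_j^2$. The moduli $|\Phi_j(i\omega)|^{\pm1}$ are bounded independently of $\ell$ and $\omega$. The phases $\delta_j=\operatorname{Im}\log\Phi_j(i\omega)$ satisfy
$$\sin\delta_j\ge0\ \text{ for all }\omega>0,\qquad\sin\delta_j\ge(1-o(1))\frac{\pi\Lambda_0}\ell\ \text{ on }\Omega_j.\tag{13}$$

Take $x_1=(\xi_1,\dots,\xi_r)$, $x_2=(x_{2,1},\dots,x_{2,r})$, and
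$$H=\sum_j\Big(\tfrac12\xi_j^2+\sqrt{1-k_j^2}\;\xi_j\,b_j^\top x_{2,j}+\tfrac12|x_{2,j}|^2\Big).$$
Its coupling coefficients are the $k_j$. Let $R_\nu=0$, $J_2=\operatorname{diag}(A_j+g_jg_j^\top)$, $G_2=\operatorname{diag}(g_j)$, and $Y_2=I$. With $f_j=\partial H/\partial\xi_j$, define the first block by
$$\dot\xi_j=\omega_{j-1}f_{j-1}-\omega_jf_{j+1},\qquad y_1=f_1,\tag{14}$$
where $\omega_0f_0\doteq u_1$ and $f_{r+1}\doteq0$. This has the form (2). Eliminating $x_2$ gives $\hat f_j=(1-k_j^2)\Phi_j(i\omega)\hat\xi_j$.

Set $\mu_j=\omega|\hat f_j\hat\xi_j|$. The power balance of (14) gives $2P_1=\sum_j\mu_j\sin\delta_j$. Equation (14) also gives
$$\omega_{j-1}|\hat f_{j-1}\hat f_j|\le\mu_j+\omega_j|\hat f_j\hat f_{j+1}|,$$
and summation yields $|\hat u_1\hat y_1|\le\sum_j\mu_j$. Therefore
$$\sin\delta\ge\frac{\sum_j\mu_j\sin\delta_j}{\sum_j\mu_j}.\tag{15}$$

Let $\omega$ lie in the band but outside $\Omega_j$, and put $m=\max_{1\le l\le r}|\hat f_l|$. If $\omega>\ell\omega_{j-1}$, then $j\ge2$, and the $j$th equation in (14) gives $|\hat\xi_j|\le2m/\ell$. If $\omega<\omega_j/\ell$, then $j<r$, and the next equation gives $|\hat f_j|\le(|\hat\xi_{j+1}|+m)/\ell$. Since $|\hat f_l|$ and $|\hat\xi_l|$ are comparable, in both cases $\mu_j=O(\ell^{-2})\sum_l\mu_l$.

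By (13) and (15), $\sin\delta\ge(1-o(1))\pi\Lambda_0/\ell$ throughout the band. The converter is lossless, so (9) gives $\eta_+=h(\delta)\ge(1-o(1))\pi^2\Lambda_0/\ell$. □

### 5.2 Asymptotic upper bound

The matching bound rests on the fact that resonance can occupy only a bounded logarithmic measure of frequencies, however many states there are.

Let $\Sigma=\operatorname{diag}(k_1,\dots,k_r)$, and let $\mathcal I$ be the set of Hermitian $r\times r$ matrices between $0$ and $I$. For real $A,B$ with $A+A^\top\prec0$ and $B^\top B=I_r$, define
$$C_{A,B}(s)\doteq I-sB^\top(sI-A)^{-1}B.$$

**Lemma 4 (Bounded measure of resonance).** Let $C=C_{A,B}$.

a) The eigenvalues $\lambda_j(\omega)$ of $I-\Sigma C(i\omega)\Sigma$ have arguments in $(0,\pi)$, and $\int_0^\infty\sum_j\arg\lambda_j\,d\omega/\omega=\pi\Lambda_0$.

b) For every $\varepsilon>0$, there is a constant $\kappa$, depending only on $r$ and $\varepsilon$, such that the set of $\omega$ with $\operatorname{dist}(C(i\omega),\mathcal I)>\varepsilon$ in operator norm has logarithmic measure at most $\kappa$.

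The proof is given in the Appendix.

**Theorem 5 (Wide-band upper bound).** For fixed $k_1,\dots,k_r$, the optimal value of (4) satisfies $\limsup_{\ell\to\infty}\ell\,\eta_+^\star(\ell)\le\pi^2\Lambda_0$.

*Proof.* Fix a small $\varepsilon>0$ and take $\kappa$ from Lemma 4. In this proof, $o(1)$ refers to $\varepsilon\to0$ and depends on the system only through the $k_j$. We show that every system in (4) satisfies
$$\int_0^\infty\min\{\eta_+(\omega),\gamma\}\,\frac{d\omega}\omega\le(1+o(1))\pi^2\Lambda_0+3\kappa\gamma\qquad\text{for all }\gamma>0.\tag{16}$$
Choosing $\gamma$ as the worst-case efficiency gives $(\ell-3\kappa)\gamma\le(1+o(1))\pi^2\Lambda_0$. The theorem then follows by letting first $\ell\to\infty$ and then $\varepsilon\to0$.

Absorb the load into block 2 as in (7). Choose coordinates with $Q_{11}=I$, $Q_{22}=I$, and $Q_{12}=B_1\Sigma B_2^\top$, where $B_\nu^\top B_\nu=I_r$. The dynamics become
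$$\dot x_1=A_1e_1+gu_1,\qquad\dot x_2=A_2e_2,\qquad y_1=g^\top e_1.$$
We may assume $A_\nu+A_\nu^\top\prec0$. Indeed, we can add small damping to the converter and the load, and (16) passes to the limit by Fatou's lemma.

At $s=i\omega$, put
$$W=(i\omega I-A_1)^{-1},\qquad Z_0=g^\top Wg,\qquad v=B_1^\top Wg,\qquad\tilde v=B_1^\top W^*g,$$
$$C_0=C_{A_1,B_1},\qquad C_\infty=C_0+\frac{i\omega\,v\tilde v^*}{Z_0},\qquad C_2=C_{A_2,B_2},\qquad X=\Sigma C_2\Sigma.$$
Here $\operatorname{Re}W\succ0$, so $Z_0\ne0$. By the Sherman–Morrison formula, $C_\infty$ is the limit of $C_{A_1-\rho gg^\top,B_1}$ as $\rho\to\infty$. By Fatou's lemma, it inherits the bound of Lemma 4 b).

Call $\omega$ *regular* if $C_0$, $C_\infty$, and $C_2$ are all within $\varepsilon$ of $\mathcal I$. The other frequencies contribute at most $3\kappa\gamma$ to (16). Fix a regular $\omega$, and write $I-X=E+iF$ with $E,F$ Hermitian. Then $E$ is uniformly positive definite, and $0\preceq F\preceq\varepsilon I$ because $\operatorname{Im}C_2\preceq0$.

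Let $\xi=B_1^\top\hat x_1$. Eliminating $\hat x_2$ gives $\hat e_1=\hat x_1-B_1X\xi$, and hence $\hat e_1=W(g\hat u_1-i\omega B_1X\xi)$. It follows that $\hat y_1=Z_0\hat u_1-i\omega\tilde v^*X\xi$ and
$$\xi=v\hat u_1+C_0X\xi=v\hat y_1/Z_0+C_\infty X\xi.$$
Set $(a,\tilde a)=\sqrt{\omega/|Z_0|}\,(v,\tilde v)$ and $a_\rho=(I-C_\rho X)^{-1}a$ for $\rho\in\{0,\infty\}$. The inverses are uniformly bounded since $k_1<1$. The two expressions for $\xi$ yield
$$\omega\,\xi^*E\xi=\Theta\,|\hat u_1\hat y_1|,\qquad\Theta\doteq|E^{1/2}a_0|\,|E^{1/2}a_\infty|.\tag{17}$$

We claim that $\Theta\le1+o(1)$. We have $v+\tilde v=2B_1^\top(\operatorname{Re}W)g$ and $\omega B_1^\top(\operatorname{Re}W)B_1=-\operatorname{Im}C_0\preceq\varepsilon I$. The Cauchy–Schwarz inequality therefore gives $|a+\tilde a|\le2\sqrt\varepsilon$. Moreover, $C_\infty-C_0=\zeta a\tilde a^*$ with $|\zeta|=1$, so $a$ and $\tilde a$ are bounded.

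The data $(C_0,C_\infty,C_2,a,\tilde a,\zeta)$ thus lie in a fixed compact set, and $\Theta$ depends continuously on them. It suffices to prove $\Theta\le1$ in the limiting case $C_0,C_\infty,C_2\in\mathcal I$ and $\tilde a=-a$. In that case, $E=I-X$, and $T_\rho\doteq(I-C_\rho X)^{-1}C_\rho$ satisfies $0\preceq T_\rho\preceq E^{-1}$. For invertible $C_\rho$, this follows from $T_\rho=(C_\rho^{-1}-X)^{-1}$, and otherwise by continuity. Furthermore,
$$T_0-T_\infty=(I-C_0X)^{-1}(C_0-C_\infty)(I-XC_\infty)^{-1}=\zeta\,a_0a_\infty^*.$$
Hence, $\Theta=\|E^{1/2}(T_0-T_\infty)E^{1/2}\|\le1$, which proves the claim.

On a cycle, $P_2$ is at most the mean of $e_1^\top\dot x_1$ (Pan et al., 2026, Lemma 4). Here this mean equals $\frac\omega2\xi^*F\xi$. By (8), $P_{1,+}\ge|\hat u_1\hat y_1|/(2\pi)$. Together with (17), we obtain
$$\eta_+\le\pi\Theta\,\frac{\xi^*F\xi}{\xi^*E\xi}\le(1+o(1))\,\pi\operatorname{tr}(E^{-1}F).$$
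The final bound is trivial if $\xi=0$.

Let $\tau_j=O(\varepsilon)$ be the nonnegative eigenvalues of $E^{-1}F$. We have $\det(E+iF)=\det E\prod_j(1+i\tau_j)$, and the eigenvalues $\lambda_j$ of $E+iF$ have arguments $O(\varepsilon)$. Therefore
$$\sum_j\arg\lambda_j=\sum_j\arctan\tau_j=(1-o(1))\operatorname{tr}(E^{-1}F).$$
Integrating over the regular frequencies and using Lemma 4 a) proves (16). □

Theorems 4 and 5 together give the following result.

**Corollary 2 (Exact wide-band decay).** For fixed coupling coefficients, the optimal value of (4) satisfies
$$\lim_{\ell\to\infty}\ell\,\eta_+^\star(\ell)=\frac{\pi^2}2\log\frac{\det Q_{11}\det Q_{22}}{\det Q}.\qquad\square$$

## 6. Examples

We first show that equality occurs in (6). We then evaluate the limits for the two Hamiltonians studied by Pan et al. (2026, Section 7). All numbers follow from the formulas above.

### 6.1 Two coupled inductors

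Let $\dot x_\nu=u_\nu$ be scalar, with $H=\frac12x_1^2+kx_1x_2+\frac12x_2^2$, $k\in(0,1)$, and $Y_1=Y_2=1$. Passing to even and odd modes gives $\eta_{\rm a}=\sin^2\theta$ with
$$\theta(\omega)=\arctan\frac\omega{1-k}-\arctan\frac\omega{1+k}.$$
By (11), the integral of $\theta$ is $\pi\operatorname{artanh}k$. The bare device thus exhausts its budget. Linear passive networks at its ports can redistribute this budget over frequency but cannot enlarge it.

### 6.2 A gas-piston system near equilibrium

The gas-piston model has constant structure matrices and internal energy $U\propto e^{\alpha S}V^{-2/3}$ with $\alpha>0$. Its linearization at an equilibrium has the form (2), where $Q$ is the Hessian of the Hamiltonian. There is one coupling coefficient, given by
$$k^2=\frac{U_{SV}^2}{U_{SS}U_{VV}}=\frac25.$$
Near-perfect conversion therefore requires $\overline\omega/\underline\omega\le(7+2\sqrt{10})/3\approx4.44$, whatever the piston mass and operating point. The efficiencies here refer to the incremental port variables, not to the total heat flow.

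### 6.3 A two-dimensional injection-side storage

The linear example of Pan et al. has
$$Q_{11}=\begin{bmatrix}1&-1\\-1&3\end{bmatrix},\qquad Q_{12}=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad Q_{22}=I.$$
We combine this Hamiltonian with arbitrary block-diagonal structure matrices. Their printed damping term $-0.01x$ corresponds to the dissipation matrix $0.01Q^{-1}$, which is not block diagonal and is not covered here.

We find $r=1$ and $k_1=1/\sqrt2$, so the threshold in (1) is $3+2\sqrt2\approx5.83$. If the period is only known to lie in their range $[2,20]$ s, then $\eta_{\rm a}^\star\approx0.870$. On a band of four decades, $\eta_{\rm a}^\star\approx0.088$ and $\eta_+^\star\le0.617$. As $\ell\to\infty$, we have $\ell\,\eta_+^\star\to\frac{\pi^2}2\log2\approx3.42$.

## 7. Conclusion

For linear block-diagonal pH systems with linear time-invariant passive terminations, the absence of steady-state conversion is accompanied by an integral constraint over all frequencies. This constraint depends only on the coupling coefficients of the Hamiltonian and holds for storage of any dimension. Among converters with given coefficients and a scalar injection port, it determines the optimal worst-case transducer efficiency on every band. For the generalized thermal efficiency, we determined the bandwidth of near-perfect conversion and the wide-band decay.

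The exact value of $\eta_+^\star(\ell)$ for finite $\ell>2\Lambda$ remains open. Our constructions add uncoupled states and redesign the structure matrices, so they do not give the optimum over loads for one fixed converter. Nonlinear Hamiltonians, and loads that are active, nonlinear, or time-varying, are not covered.

## Appendix

We prove Lemma 4. Bounding the measure of a set of frequencies through a sum rule for a composed function is a standard device; see Bernland et al. (2011).

*Proof of Lemma 4.* For $\operatorname{Re}s\ge0$ and $s\neq0$, both
$$\frac{I-C(s)}s=B^\top(sI-A)^{-1}B\qquad\text{and}\qquad sC(s)=B^\top(s^{-1}I-A^{-1})^{-1}B$$
have positive definite Hermitian part. In particular, $\operatorname{Im}C(i\omega)\prec0$ for $\omega>0$. Moreover, $C(0)=I$ and $C(\infty)=0$.

Let $D$ be diagonal with $0\prec D\prec I$. The matrix
$$I-DCD=s\Big(\frac{I-D^2}s+D\,\frac{I-C}s\,D\Big)$$
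is $s$ times a matrix with positive definite Hermitian part. Its eigenvalues therefore avoid $(-\infty,0]$, and their arguments lie in $(0,\pi)$ for $s=i\omega$, $\omega>0$. Thus, (11) applies to $\operatorname{tr}\operatorname{Log}(I-DCD)$ and gives
$$\int_0^\infty\sum_j\arg\lambda_j\big(I-DC(i\omega)D\big)\,\frac{d\omega}\omega=-\frac\pi2\log\det(I-D^2).\tag{18}$$
The choice $D=\Sigma$ proves a).

For b), fix a small $\mu>0$, and let $\gamma_j$ be the eigenvalues of $C(i\omega)$. The same argument applies to $I+C/\mu=s^{-1}(sI+sC/\mu)$, whose eigenvalues have arguments in $(-\pi,0)$ for $s=i\omega$. Combining it with (18) for $D^2=I/(1+\mu)$ yields
$$\int_0^\infty\sum_j\Big(|\arg(1+\mu-\gamma_j)|+|\arg(\mu+\gamma_j)|\Big)\frac{d\omega}\omega=\pi r\log\Big(1+\frac1\mu\Big).$$
Outside a set of logarithmic measure at most $\pi r\mu^{-1}\log(1+1/\mu)$, all these arguments are at most $\mu$ in modulus. There, each $\gamma_j$ lies within $O(\mu)$ of $[0,1]$. Consequently,
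$$\|\operatorname{Im}C\|\le-\operatorname{tr}\operatorname{Im}C=O(\mu).$$
In a Schur basis, $C$ is upper triangular, and its entries above the diagonal are $2i$ times those of $\operatorname{Im}C$. Hence, $\operatorname{dist}(C,\mathcal I)=O(\mu)$, with a constant depending only on $r$. Taking $\mu$ small proves b). □
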